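# Pooling violators on the Aitchison simplex: a PAV algorithm for any number of hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

With two hypotheses, the pool-adjacent-violators (PAV) algorithm turns any set of log-likelihood-ratios into a perfectly calibrated set. It has no tuning parameter, never increases the cost, and provides the usual split of the cross-entropy into calibration and discrimination. A counterpart with these guarantees has been missing for three or more hypotheses. We give one, which repeatedly merges the two pools that violate monotonicity most steeply in the Aitchison geometry. It runs in polynomial time and coincides with PAV for two hypotheses. Its output is perfectly calibrated on the sample and costs no more than any rescaled and shifted version of its input.

Our main result is that, although the labels shape the pools, the algorithm does not overfit in the limit whenever the input has a density. It converges to the true calibrated likelihood function if the calibration map is monotone. An intermediate stage converges with no condition on that map, and does so at a polynomial rate under smoothness. Finally, mixing the stages gives a consistent calibrated reference that is never worse than the input for any proper scoring rule and any prior. Beyond two hypotheses, no method can achieve this once the density assumption is dropped.

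## 1. Introduction

Calibration was first asked of weather forecasters: among the days given a 30% chance of rain, about 30% should be wet (Dawid, 1982). The same is now asked of classifiers (Guo et al., 2017). In biometrics and forensic science, a system reports evidence in the form of a likelihood function, and the requirement becomes *idempotence*. If the report is itself treated as the observation, its likelihood function must be the report. Noé et al. (2025) developed this notion for $D$ hypotheses, replacing the log-likelihood-ratio (LLR) with the isometric-log-ratio transformed likelihood function (ILRL).

To use the definition, one needs a way of calibrating a given system and of measuring what its miscalibration costs. For $D=2$, both are provided by the PAV algorithm (Ayer et al., 1955; Zadrozny and Elkan, 2002). It underlies the decomposition of the log-likelihood-ratio cost (Brümmer and du Preez, 2006) and the reliability diagrams of Dimitriadis et al. (2021). Rossellini et al. (2026) proved that its output is also asymptotically calibrated on new data.

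For $D\ge3$, each of the usual substitutes gives up something. Affine calibration (Brümmer and van Leeuwen, 2006) and normalized one-versus-rest PAV (Zadrozny and Elkan, 2002) do not return calibrated outputs in general. Neither does the fit of a cyclically monotone map (Bao et al., 2026). Binning does, but it can make the system worse, as in the case study of Resin (2026).

The closest work is that of Berta et al. (2024). They split the simplex recursively under a constraint on the ROC surface, which yields calibration on the sample and extends binary isotonic regression. To our knowledge, neither convergence nor a comparison with the cost of the input has been proved for that method. Lacking a suitable calibrated reference, Noé et al. (2025) leave their multiclass cross-entropy undecomposed.

This paper constructs such a reference. Section 2 restates PAV without the order of the real line. Section 3 carries it to the simplex, and Section 4 studies its large-sample behaviour. Section 5 applies the results to the decomposition of scoring rules. Proofs are in the appendices.

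The contributions are the following:

- We define a PAV algorithm for any number of hypotheses and prove its finite-sample guarantees (Theorem 1).
- We prove that it does not overfit and that it recovers the true calibrated likelihood function, with a rate (Theorems 2 and 3).
- We obtain a nonnegative and consistent calibration-discrimination decomposition of the multiclass cross-entropy (Corollary 4).
- We obtain one consistent reference that serves all proper scoring rules and priors, and show that the density assumption cannot be removed from this result (Theorem 5 and Proposition 6).

## 2. From adjacent violators to steepest violators

Take two hypotheses and a set of trials, each with an LLR and a label. A *pool* is a set of trials. Write $x_A$ for the mean LLR of a pool $A$, and $p_A$ for the frequency of the first hypothesis in it. PAV starts with one pool per LLR value, and merges neighbours $x_A<x_B$ such that $p_A\ge p_B$ for as long as it can. The order of the merges does not affect the result. That result is calibrated, and minimizes every proper scoring rule among increasing functions of the LLR (Brümmer and du Preez, 2013; Dimitriadis et al., 2021).

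The order of the line enters this description twice, and can be removed both times. First, violation can be written as
$$(x_A-x_B)(p_A-p_B)\le0 .$$
Second, the slope between two distant pools is a convex combination of the slopes between the consecutive pools that separate them. If the distant pair violates, one of these consecutive pairs therefore violates at least as steeply, and is closer. Choosing the *steepest* violating pair, and the closest one in case of a tie, thus selects neighbours automatically.

This version needs only an inner product, which the Aitchison geometry provides in every dimension.

## 3. Pooling likelihood functions on the simplex

### 3.1 Trials, calibration and cost

Let $\Delta$ be the closed probability simplex of $\mathbb R^D$, with vertices $e_1,\dots,e_D$. Let
$$V=\Big\{v\in\mathbb R^D:\sum_k v_k=0\Big\},\qquad d=\dim V=D-1 .$$
We represent a positive likelihood function by its centred logarithm $l\in V$. The ILRL is the list of coordinates of $l$ in an orthonormal basis, and the Euclidean norm $|l|$ is the Aitchison norm. Differences of probability vectors also belong to $V$.

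Fix a positive prior $\pi$. The data are $N$ trials $(l_i,y_i)$, where $y_i=e_k$ if the $k$th hypothesis is true. Each of the $n_k\ge1$ trials of class $k$ has weight $\pi_k/n_k$. We write $P_n$ for the weighted mean over the trials, and $\|U\|^2=P_n|U|^2$. The posterior of the input system is $q=\operatorname{softmax}(l+\log\pi)$.

A *report* $Z$ assigns a point of $\Delta$ to each trial. It is *calibrated* if $P_n[y\mid Z]=Z$. Equivalently, the fraction of the trials of class $k$ on which $Z=z$ is proportional, as $k$ varies, to $z_k/\pi_k$. This is the idempotence of the likelihood function $(Z_k/\pi_k)_k$. Zero likelihoods are allowed, just as binary PAV can return infinite LLRs.

The cross-entropy of a report is
$$C(Z)=-P_n\langle y,\log Z\rangle .$$
For a uniform prior, it is the multiclass cost $C_{mc}$. If $Z$ is calibrated, then $C(Z)=P_n\,h(Z)$, where $h$ is the Shannon entropy.

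### 3.2 The algorithm

A pool $A$ has a total weight $m_A$, a *centre* $x_A=P_n[l\mid A]$ and a *frequency* $p_A=P_n[y\mid A]$. Two distinct pools are *violators* if
$$\langle x_A-x_B,\;p_A-p_B\rangle\le0 .$$
Their *steepness* is $|p_A-p_B|/|x_A-x_B|$, taken to be infinite if $x_A=x_B$.

> **Algorithm.** Start with one pool for each value of $l$. While violators exist, merge the steepest violating pair. Break ties in favour of the closest centres, and then arbitrarily. Report for each trial the frequency of its pool.

We denote by $Y^0,Y^1,\dots$ the reports of the successive stages, and by $Y$ the last one. With the violating pairs stored in a heap, the run takes $O(N^2(D+\log N))$ arithmetic operations. It involves no choice of Aitchison basis.

**Theorem 1.** *For every $D\ge2$ and every set of trials, the following hold.*

*(a) Every stage $Y^j$ is calibrated.*

*(b) For every stage, every $a\ge0$ and every $b\in\mathbb R^D$, the report $q_{a,b}=\operatorname{softmax}(al+b)$ satisfies*
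$$C(q_{a,b})-C(Y^j)\;\ge\;P_n\,D_{KL}(Y^j\,\|\,q_{a,b})\;\ge\;0 .$$

*(c) If $q$ is calibrated, no merge occurs and $Y=q$. Otherwise $C(Y^j)<C(q)$ at every stage.*

*(d) Distinct final pools satisfy $\langle x_A-x_B,p_A-p_B\rangle>0$.*

*(e) For $D=2$, $Y$ is the output of PAV.*

Thus the algorithm calibrates the sample exactly, and does at least as well on it as the best temperature and offsets. The proof is in Appendix A.

**Example.** Two single trials from different classes violate exactly when the LLR between those classes fails to rank them correctly. Take a uniform prior and three trials $(0,1,-1)$, $(1,0,-1)$ and $(-1,-1,2)$, from classes 1, 2 and 3. Only the first two violate. Their pool has centre $(\frac12,\frac12,-1)$ and frequency $(\frac12,\frac12,0)$, and does not violate with the third trial. The reported likelihood functions are $(1,1,0)$ and $(0,0,1)$, and $C(Y)=\frac23\log2$.

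**Remark.** Optimality among all monotone maps is incompatible with calibration when $D\ge3$. Take two violating values of $l$ whose pooled frequency is uniform, with $p_A-p_B$ not parallel to $x_A-x_B$. The only calibrated monotone map is constant. It can be improved by separating its two values slightly in a direction orthogonal to $x_A-x_B$, which preserves weak monotonicity and destroys calibration.

## 4. The limit of the pooled likelihood functions

Theorem 1 alone does not make the algorithm useful, since reporting the true label is also calibrated and has zero cost. In the binary case, overfitting is limited because pools are intervals. Here they can have any shape, and the labels decide which.

Assume now that the trials are independent and that $l$ has a density $f_k$ on $V$ under the $k$th hypothesis. Let $P$ denote the law of a new trial $(l,y)$ under the prior $\pi$, and also the corresponding mean. Put
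$$f=\sum_k\pi_kf_k,\qquad c(l)=P[y\mid l]=\big(\pi_kf_k(l)/f(l)\big)_k .$$
The *calibration map* $c$ is the posterior form of the true calibrated likelihood function $(f_k(l))_k$. We call it *monotone* if, for all $l,l'$ in a set of full probability,
$$\langle c(l)-c(l'),\,l-l'\rangle>0\quad\text{or}\quad c(l)=c(l').$$
For $D=2$ this is the usual assumption of isotonic regression. In general it covers gradients of convex functions, hence all errors of temperature and offset, as well as strictly monotone maps that are not gradients.

Let $n=\min_kn_k$ and $t_n=n^{-1/(8D)}$. We use three further objects.

- $Y^\circ$ is the first stage at which no violating pair is steeper than $1/t_n$.
- $\bar c$ assigns to each trial the mean of $c(l)$ over its final pool. It is the frequency that the pool would have on average with fresh labels.
- $\widehat Y$ extends $Y$ to new trials. Tile $V$ with cubes of side $t_n$. Draw a training trial from the cube containing the new $l$, proportionally to its weight, and copy its report. If the cube is empty, report $\pi$.

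**Theorem 2.** *For any densities $f_1,\dots,f_D$, the following limits hold in probability as $n\to\infty$.*

*(a) $\|Y^\circ-c(l)\|\to0$.*

*(b) $\|Y-\bar c\|\to0$. Moreover, the calibration error on new trials, $P\,\big|P[y\mid\widehat Y]-\widehat Y\big|$, tends to zero.*

*(c) If $c$ is monotone and $P|l|<\infty$, then $\|Y-c(l)\|\to0$ and $P|\widehat Y-c(l)|\to0$.*

Put simply, the run passes through the true calibration map, however bad the input is. Later merges can lose discrimination, but they keep the report calibrated. If the map is monotone, they lose nothing in the limit. Part (b) concerns the whole vector of probabilities, and so is stronger than class-by-class calibration.

The next result is quantitative. The symbol $\mathbb E$ denotes expectation over the training trials.

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following property. If $f$ has bounded variation, $c$ is Lipschitz and $P|l|^2<\infty$, then*
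$$\mathbb E\|Y-\bar c\|^2\le\mathbb E\|Y^\circ-c(l)\|^2=O\big(n^{-\kappa/D^3}\big).$$
*In addition, if $g:V\to\Delta$ satisfies $|g(l)-g(l')|^2\le L\langle g(l)-g(l'),l-l'\rangle$ for all $l,l'$, then on every sample*
$$\|Y-c(l)\|\le\|Y^\circ-c(l)\|+\|c(l)-g(l)\|+\big(L\,\|l\|\,\|Y^\circ-g(l)\|\big)^{1/2}.\tag{1}$$

The first part applies, for instance, to normal ILRLs with a common covariance and arbitrary means. If $c$ itself satisfies the condition on $g$, then (1) gives $\mathbb E\|Y-c(l)\|^2=O(n^{-\kappa/(2D^3)})$. If $c$ is only close to such a map, (1) shows that little is lost.

**The idea of the proof.** Let $t$ be the inverse of the current steepness, and think of it as time. A merge before time $t$ moves the centres at most $t$ times as much as it moves the frequencies. The frequencies that remain at time $t$ satisfy a one-sided Lipschitz condition. From this condition we build a Lipschitz function that detects the remaining label noise.

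At the original positions, the noise is almost orthogonal to all Lipschitz functions. Noise can therefore remain only if the centres have recently moved, and they move only when noise is averaged out. It follows that the noise decays geometrically as $t$ doubles.

This picture is inspired by the known relation between isotonic regression and sticky particles on a line (Brenier and Grenier, 1998; Natile and Savaré, 2009), where the one-sided condition is Oleinik's. Appendices B and C give the proofs.

## 5. Application: separating calibration from discrimination

### 5.1 The multiclass cross-entropy

The population cross-entropy of the input is the sum of a discrimination term $P\,h(c)$ and a calibration term $P\,D_{KL}(c\|q)$. Given a reference $Z$, their sample counterparts are
$$C^{\min}=C(Z),\qquad C^{\rm cal}=C(q)-C(Z).$$

**Corollary 4.** *Let $Z$ be $Y$ or $Y^\circ$. On every sample, $0\le C^{\min}\le h(\pi)$ and $C^{\rm cal}\ge0$, with $C^{\rm cal}=0$ exactly when the input is calibrated.*

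*Assume densities and $P|l|<\infty$. For $Z=Y^\circ$, both terms converge in probability to their population values. For $Z=Y$, one always has $C^{\min}\ge P\,h(c)-o_P(1)$, and both terms converge to their population values if $c$ is monotone.*

**Proof.** The first part is Theorem 1, with $a=0$ and $b=\log\pi$ for the upper bound. The limits follow from Theorem 2, the uniform continuity of $h$ and the law of large numbers. Jensen's inequality gives $C(Y)\ge C(Y^\circ)$. $\square$

### 5.2 All scoring rules and all priors at once

Binary PAV gives a single reference for every scoring rule. This property can be recovered too.

A *proper scoring rule* is a map $S:\Delta\to[0,\infty]^D$, finite on the interior of $\Delta$, such that
$$h_S(p):=\langle p,S(p)\rangle\le\langle p,S(p')\rangle\quad\text{for all }p,p',$$
with $0\cdot\infty=0$. Subtracting a constant from each coordinate, we assume $S(e_k)_k=0$. The cost of a report is $C_S(Z)=P_n\langle y,S(Z)\rangle$.

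Changes of prior are included in this definition. Evaluating with a rule $S'$ under a prior $\pi'$ amounts to using the proper rule $S(p)_k=(\pi'_k/\pi_k)\,S'(p')_k$, where $p'_k\propto p_k\pi'_k/\pi_k$.

Given a probability vector $\rho$ on the stages, draw $j$ from $\rho$ and report $Y^j$. This randomized report is calibrated. Call $\rho$ *safe* if
$$\sum_j\rho_j\,C_S(Y^j)\le C_S(q)\quad\text{for every proper scoring rule }S.$$
The initial stage is safe, because $q$ is constant on its pools. Let $\rho^*$ be a safe vector with the largest cross-entropy.

**Theorem 5.** *The vector $\rho^*$ is given by a linear program of polynomial size. For $D=2$, its report is the output of PAV.*

*Assume that $f_1,\dots,f_D$ are positive on the same set, that $P|l|<\infty$ and that $c$ is monotone. Then*
$$\sum_j\rho_j^*\,\|Y^j-c(l)\|^2\to0\quad\text{in probability}.$$
*If only the stages up to $Y^\circ$ are allowed in the mixture, this limit holds without the moment and monotonicity assumptions.*

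We therefore have one consistent calibrated reference whose calibration term is nonnegative on every sample, for every rule and every prior. The density assumption cannot simply be dropped from this statement, whatever the method.

**Proposition 6.** *Let $D\ge3$. There exist a system with $c(l)=q$, whose law has no density, and a constant $\gamma>0$ with the following property. With probability tending to one, every calibrated report $Z$, randomized or not, such that $C_S(Z)\le C_S(q)$ for all proper $S$ satisfies $P_n|Z-c(l)|\ge\gamma$.*

Both results are proved in Appendix D.

## 6. Conclusion and perspectives

Replacing adjacency with steepness frees PAV from the real line. The resulting algorithm calibrates likelihood functions over any number of hypotheses, never increases their cross-entropy, and separates calibration from discrimination consistently.

The results have limits. The exponent in Theorem 3 is of order $D^{-3}$, whereas the minimax exponent for Lipschitz regression in dimension $D-1$ is $2/(D+1)$ (Stone, 1982). We do not know the true rate of the algorithm, and our bound is informative only when the sample is very large compared with $D$. We do not know whether Theorem 2 holds without densities. Finally, this work is theoretical, and the behaviour of the algorithm at practical sample sizes remains to be measured.

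## Appendix A. The finite-sample properties

For vector-valued functions $U,U'$ of the trials, with pool means $U_A,U'_A$, expanding gives the identity familiar from Ward's clustering:
$$m_A\langle U_A,U'_A\rangle+m_B\langle U_B,U'_B\rangle-m_{A\cup B}\langle U_{A\cup B},U'_{A\cup B}\rangle=\frac{m_Am_B}{m_A+m_B}\langle U_A-U_B,U'_A-U'_B\rangle.\tag{2}$$
Take $U=l$ and $U'=y$. Since only violators are merged,
$$P_n\langle l,y\rangle=P_n\langle l,Y^0\rangle\le P_n\langle l,Y^1\rangle\le\dots\le P_n\langle l,Y\rangle.\tag{3}$$

**Proof of Theorem 1.** Each $Y^j$ is a conditional mean of $y$, which gives (a).

The vector $\log q_{a,b}$ equals $al+b$ plus a multiple of $(1,\dots,1)$, and $P_nY^j=P_ny$. Hence, by (3),
$$C(q_{a,b})+P_n\langle Y^j,\log q_{a,b}\rangle=a\,P_n\langle l,Y^j-y\rangle\ge0 .$$
Since $-P_n\langle Y^j,\log q_{a,b}\rangle=C(Y^j)+P_nD_{KL}(Y^j\|q_{a,b})$, this proves (b).

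If $q$ is calibrated, the initial pools satisfy $p_A=\operatorname{softmax}(x_A+\log\pi)$. The log-sum-exp function is strictly convex on $V$, so there are no violators and $Y=q$. Conversely, if $C(Y^j)=C(q)$, then (b) gives $Y^j=q$, so that $q$ is calibrated. This proves (c).

Part (d) is the stopping condition. For (e), Section 2 shows by induction that the pools are intervals and that each merge joins adjacent violators. $\square$

## Appendix B. The decay of the label noise

This appendix is deterministic. It uses two published theorems.

- **Kirszbraun (1934).** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant.
- **Csikós (1998).** If finitely many Euclidean balls, of arbitrary fixed radii, move continuously so that all distances between their centres are nondecreasing, then the volume of their union is nondecreasing.

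For $t>0$, let $\Pi_t$ be the first partition of the run with no violating pair steeper than $1/t$. Put $X_t=P_n[l\mid\Pi_t]$ and $Y_t=P_n[y\mid\Pi_t]$, so that $Y^\circ=Y_{t_n}$. These partitions coarsen as $t$ grows, and $X_t=l$ for all sufficiently small $t$. Any two pools of $\Pi_t$ satisfy
$$\langle x_A-x_B,p_A-p_B\rangle\ge-|x_A-x_B|^2/t.\tag{4}$$
Every merge made before reaching $\Pi_t$ satisfies $|x_A-x_B|\le t|p_A-p_B|$. Summing (2) over the merges, once with $U=U'=l$ and once with $U=U'=y$, gives for $s<t$
$$\|X_s-X_t\|\le t\,\|Y_s-Y_t\|,\qquad\text{and in particular}\qquad\|l-X_t\|\le t.\tag{5}$$

Fix an $L$-Lipschitz map $g:V\to\Delta$, with $L\ge1$. Let $f^{(t)}$ be obtained by averaging $f$ over a grid of cubes of side $\sqrt t$. Let $\beta(t)$ be the supremum of $|P_nF-PF|$ over the functions $F(l,y)$ that are bounded by $1$ and $(1/t)$-Lipschitz in $l$. Set
$$\varepsilon(t)=\sqrt t+Lt+\int|f-f^{(t)}|+\beta(t)+P|c-g| .$$
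In this appendix, the constants in $O(\cdot)$ depend only on $D$.

**Lemma 7.** *There is an absolute constant $\kappa_0\in(0,1)$ such that, for $0<t\le1/L$ and every integer $J\ge1$,*
$$\|Y_t-g(l)\|^2\le8\,(1-\kappa_0/D^2)^J+O\Big(\max_{0\le j<J}\varepsilon(2^{-j}t)\Big).$$

**Proof.** Put
$$\xi=y-g(l),\qquad\xi_t=P_n[\xi\mid\Pi_t],\qquad R(t)=\|\xi_t\|^2 .$$
The function $R$ is nonincreasing and at most $2$. Fix $t\le1/L$, and abbreviate $\varepsilon=\varepsilon(t)$.

Let $v=Y_t-g(X_t)$, with value $v_A$ on the pool $A\in\Pi_t$. Then $|v_A|\le\sqrt2$, and $\|v-\xi_t\|\le Lt$ by (5). By (4),
$$\langle x_A-x_B,v_A-v_B\rangle\ge-2|x_A-x_B|^2/t.\tag{6}$$

*Step 1: a Lipschitz test function.* We use the change of variables of Minty (1962). Let $\tau=t/(2D)\le t/4$ and $z_A=x_A+\tau v_A$. By (6),
$$|z_A-z_B|^2\ge(1-4\tau/t)\,|x_A-x_B|^2+\tau^2|v_A-v_B|^2\ge\tau^2|v_A-v_B|^2 .$$
Kirszbraun's theorem gives a $(1/\tau)$-Lipschitz map $G:V\to V$ with $G(z_A)=v_A$ for all $A$. Composing it with the projection onto a ball, we may assume $|G|\le\sqrt2$.

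We have $|G(x_A)-v_A|\le|x_A-z_A|/\tau=|v_A|$. Squaring gives $|G(x_A)|^2\le2\langle v_A,G(x_A)\rangle$. As $G(X_t)$ is constant on pools,
$$\|G(X_t)\|^2\le2P_n\langle v,G(X_t)\rangle\le2P_n\langle\xi,G(X_t)\rangle+O(\varepsilon).\tag{7}$$

*Step 2: the test function detects the noise.* Define
$$W(x)=\max_A\big(|v_A|-|x-x_A|/\tau\big)_+ .$$
This function is $(1/\tau)$-Lipschitz, is bounded by $\sqrt2$, and satisfies $W(x_A)\ge|v_A|$.

For $a>0$, put $r_A=\tau(|v_A|-a)_+$. The set $\{W>a\}$ is the union of the open balls $B(x_A,r_A)$, while $\{|G|>a\}$ contains the balls $B(z_A,r_A)$.

Move the centres along the paths $x_A+s(v_A+2x_A/t)$, for $0\le s\le t/(2d)$. By (6), all distances are nondecreasing. The paths end at $(1+1/d)z_A$. For any subfamily of pools, Csikós's theorem gives
$$\operatorname{vol}\bigcup B(x_A,r_A)\le\operatorname{vol}\bigcup B\big((1+\tfrac1d)z_A,r_A\big)\le(1+\tfrac1d)^d\operatorname{vol}\bigcup B(z_A,r_A).$$
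The factor $(1+1/d)^d$ is at most $3$.

Let $Q$ be a grid cube of side $\sqrt t$, and apply this to the balls $B(x_A,r_A)$ that meet $Q$. The corresponding balls $B(z_A,r_A)$ lie within distance $3\sqrt2\,\tau\le2t$ of $Q$. Integrating against $2a\,da$ over $(0,\sqrt2)$ yields
$$\int_QW^2\le3\int_Q|G|^2+O(\sqrt t)\operatorname{vol}(Q).$$
Multiply by the value of $f^{(t)}$ on $Q$ and sum over the cubes. Then replace $f^{(t)}$ with $f$, and $P$ with $P_n$. Both replacements cost $O(\varepsilon)$, since $W^2$ and $|G|^2$ are bounded by $2$ and are $O(1/t)$-Lipschitz. Hence
$$\|W(l)\|^2\le3\|G(l)\|^2+O(\varepsilon).$$

Put $r=\|l-X_t\|/\tau$. We have $\|v\|\le\|W(X_t)\|\le\|W(l)\|+r$ and $\|G(l)\|\le\|G(X_t)\|+r$. Also $R(t)\le\|v\|^2+O(\varepsilon)$. Together with (7), these give
$$R(t)\le24\,P_n\langle\xi,G(X_t)\rangle+14r^2+O(\varepsilon).\tag{8}$$

*Step 3: displacement consumes noise.* Let $s_j=2^{-j}t$ and
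$$a_j=R(s_{j+1})-R(s_j)=\|\xi_{s_{j+1}}-\xi_{s_j}\|^2 .$$
The difference of the conditional means given $\Pi_{s_{j+1}}$ and given $\Pi_{s_j}$ is an orthogonal projection that annihilates $g(X_{s_j})$. Applying it to $y=\xi+g(l)$ gives
$$\|Y_{s_{j+1}}-Y_{s_j}\|\le\sqrt{a_j}+\|g(l)-g(X_{s_j})\|\le\sqrt{a_j}+Lt .$$
By (5),
$$\|X_{s_{j+1}}-X_{s_j}\|/\tau\le2D\,2^{-j}(\sqrt{a_j}+Lt).\tag{9}$$
Summing over $j$ and using the Cauchy–Schwarz inequality,
$$r^2\le16D^2\sum_{j\ge0}2^{-j}a_j+O(\varepsilon).\tag{10}$$

The difference $G(X_{s_j})-G(X_{s_{j+1}})$ is constant on the pools of $\Pi_{s_{j+1}}$, and vanishes for large $j$. Therefore
$$P_n\langle\xi,G(X_t)\rangle=P_n\langle\xi,G(l)\rangle+\sum_{j\ge0}P_n\big\langle\xi_{s_{j+1}},\,G(X_{s_j})-G(X_{s_{j+1}})\big\rangle .$$
The function $\langle y-g(l),G(l)\rangle$ is bounded by $2$ and is $O(1/t)$-Lipschitz in $l$. Its mean under $P$ is $P\langle c-g,G\rangle$. The first term on the right is thus $O(\varepsilon)$, and (9) gives
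$$P_n\langle\xi,G(X_t)\rangle\le2D\sum_{j\ge0}2^{-j}\sqrt{R(s_{j+1})\,a_j}+O(\varepsilon).\tag{11}$$

*Step 4: the contraction.* Insert (10) and (11) into (8), and use $48D\sqrt{Ra}\le R/4+48^2D^2a$. With $K=(48^2+224)D^2$, we get
$$R(t)\le\frac14\sum_{j\ge0}2^{-j}R(s_{j+1})+K\sum_{j\ge0}2^{-j}a_j+O(\varepsilon).$$
We conclude as in the hole-filling argument of elliptic regularity. Let $M(t)=\sum_{j\ge0}2^{-j}R(2^{-j}t)\le4$. The left side equals $M(t)-\frac12M(t/2)$. The two sums equal $M(t/2)$ and $M(t/2)-M(t)$. Hence
$$M(t)\le\frac{K+3/4}{K+1}\,M(t/2)+O(\varepsilon(t)).$$
The factor is at most $1-\kappa_0/D^2$ for an absolute $\kappa_0>0$, and the inequality holds for every $t\le1/L$. Iterate it $J$ times. The lemma follows from $R(t)\le M(t)$ and $\|Y_t-g(l)\|\le\sqrt{R(t)}+Lt$. $\square$

## Appendix C. The convergence of the algorithm

We prove Theorems 2 and 3. Write $t=t_n$.

### The sampling error

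For a grid of cubes $Q$ of side $b\le1$, let
$$T(b)=\sum_{Q,k}\big|(P_n-P)(Q\times\{e_k\})\big| .$$
At most $O((tb)^{-d})$ cubes meet the ball of radius $1/t$ about the origin. Bound each of their terms by its standard deviation and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb ET(b)\le O\big(((tb)^{-d}/n)^{1/2}\big)+2P(|l|>1/t).\tag{12}$$
Approximating a Lipschitz function by a constant on each cube gives $\beta(s)\le2\sqrt d\,b/s+T(b)$. With $s=t^2$ and $b=t^3$, we obtain
$$\mathbb E\beta(t^2)=O\big(t+n^{-1/4}+P(|l|>1/t)\big).$$

### The intermediate stage

Apply Lemma 7 with $J=\lfloor\log_2(1/t)\rfloor+1$. All the scales involved lie in $[t^2,t]$, and $\beta$ is nonincreasing. For a fixed Lipschitz $g$ and large $n$,
$$\mathbb E\|Y^\circ-g(l)\|^2=O\Big(t^{\kappa_0/D^2}+\sqrt t+Lt+\sup_{s\le t}\int|f-f^{(s)}|+\mathbb E\beta(t^2)+P|c-g|\Big),\tag{13}$$
with a constant that depends only on $D$.

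Every term except the last tends to zero. Lipschitz maps into $\Delta$ approximate $c$ in $L^2(P)$, and $\mathbb E\|c(l)-g(l)\|^2=P|c-g|^2$. This proves Theorem 2(a).

Under the assumptions of Theorem 3, take $g=c$. The Poincaré inequality on cubes gives $\int|f-f^{(s)}|=O(\sqrt s)$, and Markov's inequality gives $P(|l|>1/t)=O(t^2)$. Thus (13) is $O(n^{-\kappa_0/(8D^3)})$.

The function $Y-\bar c$ is the conditional mean of $Y^\circ-c(l)$ given the final partition. Hence
$$\|Y-\bar c\|\le\|Y^\circ-c(l)\|.\tag{14}$$
This proves the first claims of Theorem 2(b) and Theorem 3.

### The last stage

Let $X$ be the centre of the final pool of a trial. Draw a final pool according to its weight, and then two independent trials from it, with ILRLs $l$ and $l'$. Write $\widetilde P$ for the corresponding mean. For a map $g$ with final pool means $\bar g$,
$$\|g(l)-\bar g\|^2=\tfrac12\widetilde P|g(l)-g(l')|^2,$$
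$$\Gamma(g):=P_n\langle l-X,g(l)\rangle=\tfrac12\widetilde P\langle l-l',g(l)-g(l')\rangle .$$
By (3), $P_n\langle l-X,Y^\circ\rangle=P_n\langle l,Y^\circ-Y\rangle\le0$. Therefore
$$\Gamma(g)\le P_n\langle l-X,\,g(l)-Y^\circ\rangle.\tag{15}$$
For $g$ as in Theorem 3, this gives
$$\|g(l)-\bar g\|^2\le L\,\Gamma(g)\le L\,\|l\|\,\|Y^\circ-g(l)\| .$$
Since $\|c(l)-\bar c\|\le\|c(l)-g(l)\|+\|g(l)-\bar g\|$, inequality (1) follows from (14).

Now suppose only that $c$ is monotone and $P|l|<\infty$. Truncating $l$ at a radius $u$ in (15) gives, almost surely,
$$0\le\Gamma(c)\le2u\,\|Y^\circ-c(l)\|+2\sqrt2\,P_n\big(|l|\,\mathbf 1_{|l|>u}\big).$$
Letting $n$ and then $u$ grow shows that $\Gamma(c)\to0$ in probability.

Fix $\eta>0$. By Lusin's theorem, there is a compact set $\Omega$ of probability at least $1-\eta$ on which $c$ is continuous and satisfies the monotonicity condition. By compactness, $\langle l-l',c(l)-c(l')\rangle$ is at least some $\delta>0$ on the pairs in $\Omega^2$ with $|c(l)-c(l')|^2\ge\eta$. Consequently,
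$$\|c(l)-\bar c\|^2\le\eta/2+2\Gamma(c)/\delta+2P_n(l\notin\Omega).$$
Since $\eta$ is arbitrary, the left side tends to zero in probability. With (14), this gives $\|Y-c(l)\|\to0$.

### New trials

Let $c_n(l)$ be the $P$-mean of $c$ over the cube of side $t$ containing $l$. Approximating $c$ by continuous functions shows that $P|c_n-c|\to0$. Hence $P_n|c_n-c|\to0$ in probability.

If the cube of the new trial is drawn according to $P_n$ instead of $P$, the joint law changes by at most $T(t)$ in total variation, and $T(t)\to0$ by (12). Under the modified law, trial $i$ is copied with probability equal to its weight, and the new label then has mean $c_n(l_i)$.

The calibration error equals $\sum_z|P[(y-z)\mathbf 1_{\widehat Y=z}]|$, which is Lipschitz for the total variation distance. It is therefore at most
$$\|Y-\bar c\|+P_n|c_n-c|+O(T(t)).$$
In the same way,
$$P|\widehat Y-c(l)|\le\|Y-c(l)\|+P_n|c_n-c|+P|c_n-c|+O(T(t)).$$
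This completes the proof of Theorem 2(b) and (c). $\square$

## Appendix D. A common reference for all scoring rules

### Proof of Theorem 5

*The linear program.* Safety involves $S$ only on the finite set $\mathcal Z$ of vertices, input posteriors and pool frequencies, which has $O(N+D)$ elements. On this set, infinite values can be replaced by sufficiently large finite ones, and propriety reads
$$\langle z,S(z)\rangle\le\langle z,S(z')\rangle\quad\text{for all }z,z'\in\mathcal Z.$$
Conversely, such a family extends to a proper rule, by assigning to each other $p$ a vector $S(z)$ that minimizes $\langle p,S(z)\rangle$.

Safety thus says that a linear form, with coefficients affine in $\rho$, is nonnegative on a polyhedral cone. By Farkas' lemma, this is a system of linear constraints of polynomial size.

*Two hypotheses.* For $D=2$, the function $S(q)_2-S(q)_1$ is nondecreasing in the LLR. Apply (2) with $U=-S(q)$ and $U'=y$ to each merge of adjacent violators. This gives
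$$C_S(q)\ge P_n\langle Y,S(q)\rangle\ge C_S(Y),$$
so the last stage is safe. For every $D$, Pinsker's inequality gives
$$C(Y)-C(Y^j)=P_nD_{KL}(Y^j\|Y)\ge\tfrac12\|Y^j-Y\|^2.\tag{16}$$
For $D=2$, the vector $\rho^*$ therefore charges only stages whose report is $Y$.

*A safe mixture.* Fix $\eta\in(0,1)$. We claim that the mixture with weight $1-\eta$ on $Y^\circ$ and weight $\eta$ on $Y^0$ is safe with probability tending to one. The $l_i$ are almost surely distinct, so $Y^0=y$ and $C_S(Y^0)=0$.

By Theorem 2(a), every subsequence has a further subsequence along which, almost surely, the sample laws of $(q,y)$ and of $Y^\circ$ converge weakly to the population laws of $(q,y)$ and of $c(l)$. Fix such an outcome. Suppose that, for infinitely many $n$, some rule $S_n$ satisfies
$$(1-\eta)\,P_nh_{S_n}(Y^\circ)>C_{S_n}(q).\tag{17}$$
The function $h_{S_n}$ is concave, bounded, nonnegative and not identically zero. Rescale $S_n$ so that $\sup h_{S_n}=1$. Any $p$ is a convex combination that gives weight $\min_kp_k$ to an arbitrary point of $\Delta$. Hence $h_{S_n}(p)\ge\min_kp_k$.

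Along a subsequence, $h_{S_n}$ converges locally uniformly on the interior of $\Delta$ to a concave function $h_\infty$. This function is differentiable almost everywhere. At each point $p$ of differentiability, supergradients of $h_{S_n}$ at points $p_n\to p$ converge to its gradient (Rockafellar, 1970, Theorems 10.9, 25.5 and 24.5). Thus $S_n(p_n)\to S_\infty(p)$, where $\langle\cdot,S_\infty(p)\rangle$ is the tangent to $h_\infty$ at $p$.

The posterior $q$ has a density, and $c(l)$ is almost surely interior. Skorokhod's representation and Fatou's lemma give
$$\liminf C_{S_n}(q)\ge P\langle c(l),S_\infty(q)\rangle\ge P\,h_\infty(c)\ge P\min_kc_k>0 .$$
Bounded convergence similarly gives $P_nh_{S_n}(Y^\circ)\to P\,h_\infty(c)$. This contradicts (17) and proves the claim.

*Consistency.* Since $\eta$ is arbitrary, the definition of $\rho^*$ implies
$$\sum_j\rho_j^*C(Y^j)\ge C(Y^\circ)-o_P(1).$$
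If $c$ is monotone and $P|l|<\infty$, then $C(Y)-C(Y^\circ)\to0$ by Corollary 4. Inequality (16) and Theorem 2(c) give the stated limit. If the stages end at $Y^\circ$, use (16) with $Y^\circ$ in place of $Y$, together with Theorem 2(a). $\square$

### Proof of Proposition 6

Let $q$ be uniform on a circle centred at $\pi$ in the interior of $\Delta$, and draw $y$ from $q$. Then $c(l)=q$. Let $u_i$ be the outward unit normal to the circle, in its plane, at $q_i$.

Consider the following decision problem. One may abstain, with gain $0$. One may also choose any $i$ such that $\langle u_i,y_i-q_i\rangle>0$, with gain $\langle u_i,y-q_i\rangle+\eta$, where $\eta>0$. The negative gain of the Bayes decision is, up to normalization, a proper scoring rule.

The $q_i$ are almost surely distinct, so $\langle u_i,q_j-q_i\rangle<0$ for $j\ne i$. For small $\eta$, the Bayes decision at $q_j$ is therefore $j$ if that choice is available, and abstention otherwise. The mean gain of the input is at least $P_n\langle u,y-q\rangle_+$. This converges in probability to a positive constant, which we call $2\gamma$.

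The optimal expected gain $\varphi(p)$ is $1$-Lipschitz in $p$, and is at most $\eta$ on the circle. A calibrated report $Z$ has mean gain
$$P_n\varphi(Z)\le P_n|Z-q|+\eta .$$
If $Z$ is no worse than the input for all rules, letting $\eta\to0$ gives $P_n|Z-q|\ge P_n\langle u,y-q\rangle_+$. The right side exceeds $\gamma$ with probability tending to one. $\square$
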